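# How Much Feed-Forward Is Needed to Test Quantum States in Fidelity?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equivalence testing of two unknown $d$-dimensional quantum states, with single-copy measurements and a decision gap $\varepsilon$ in fidelity. Seyfried, Sen and Tomamichel gave an adaptive tester using $\widetilde O(\min\{d^{3/2}/\varepsilon^2,\ d^{9/4}/\varepsilon\})$ samples. We ask how much of its adaptivity can be removed. Let $b$ be the total number of bits that earlier outcomes contribute to the choice of later measurements, over any number of rounds.

For large $d$ and $\exp(-d^{1/10})\le\varepsilon\le10^{-3}$, we determine the sample complexity up to polylogarithmic factors, for all $b$ except those within polylogarithmic factors of $d$ or $d^2$. Below $d$ bits, adaptivity does not help, and the complexity is $d^{3/2}/\varepsilon^2$. Between $d$ and $d^2$ bits it is
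$$\min\left\{\frac{d^{3/2}}{\varepsilon^2},\ \frac{d^{8/3}}{b^{1/3}\varepsilon^{4/3}}\right\},$$
and a single message suffices. Above $d^2$ bits, the bound of Seyfried, Sen and Tomamichel is attained and is optimal. The exponent of $1/\varepsilon$ at high precision thus drops in two steps, from $2$ to $4/3$ to $1$. The same tradeoff holds for testing the mutual information between a $d$-dimensional system and a qubit.

## 1 Introduction

This paper concerns *equivalence testing in fidelity*. Given samples of two unknown states $\rho,\sigma\in\mathbb C^{d\times d}$, a tester must decide with probability at least $0.99$ whether
$$\rho=\sigma\qquad\text{or}\qquad F(\rho,\sigma)\le1-\varepsilon .$$
Each copy is measured on its own.

The non-adaptive trace distance tester of [CLO22] solves this problem with $\widetilde O(d^{3/2}/\varepsilon^2)$ samples. Seyfried, Sen and Tomamichel [SST26] showed that $\widetilde O(d^{9/4}/\varepsilon)$ samples suffice with adaptivity. They proved a non-adaptive lower bound of $\widetilde\Omega(1/\varepsilon^2)$ for qubits. They left open its dependence on $d$, as well as the optimality of their adaptive tester, for which their lower bound is the $\widetilde\Omega(d^{3/2}/\varepsilon)$ inherited from certification. A non-adaptive lower bound of order $d^{3/2}/\varepsilon^2$ has since been reported in [Sng26, §10.30.60]. For joint measurements, the related independence testing problem was settled in [Sve26].

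The tester of [SST26] relies heavily on adaptivity. It learns approximate eigenspaces of $\sigma$ and then measures inside them. Each eigenspace takes about $d^2$ numbers to describe, and all of them must be passed from the classical controller to the measurement device during the experiment. Certification against a known $\sigma$ needs no such communication. This raises the following question:

> *How many bits must be fed forward to obtain the advantage of adaptivity, and what can be achieved with fewer?*

We say that a tester has *feed-forward $b$* if, once its random seed is fixed, at most $2^b$ sequences of measurements can occur (Definition 3.1). The case $b=0$ is the non-adaptive model. We do not restrict the number of rounds or the controller's memory, and the final decision may use all outcomes.

### 1.1 Our Results

Let $N^\star(d,\varepsilon,b)$ be the sample complexity with feed-forward $b$, and put $\ell=\ln(d/\varepsilon)$. Our main result is part (ii) of the following theorem.

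**Theorem 1.1 (Lower Bounds).** *There are constants $c,d_0>0$ such that the following hold for $d\ge d_0$ and $\exp(-d^{1/10})\le\varepsilon\le10^{-3}$.*

*(i) If $b\le d/10$, then $N^\star\ge c\,d^{3/2}/\varepsilon^2$. The same bound holds with unlimited feed-forward if, for each seed, at most $2^{d/10}$ POVMs are available for each copy.*

*(ii) If $b\le c\,d^2/\ell^2$, then*
$$N^\star\ge c\,\min\left\{\frac{d^{3/2}}{\varepsilon^2},\ \frac{d^{8/3}}{(b+d)^{1/3}\,\varepsilon^{4/3}\,\ell^5}\right\}.$$

*(iii) For every $b$, we have $N^\star\ge c\,\ell^{-2}\min\{d^{3/2}/\varepsilon^2,\ d^{9/4}/\varepsilon\}$.*

The trace distance tester and the next theorem match these bounds.

**Theorem 1.2 (Upper Bounds).** *There are constants $C,d_0$ such that the following hold for $d\ge d_0$ and $0<\varepsilon\le1/2$.*

*(i) If $Cd\ell^2\le b\le d^2$, then $N^\star=\widetilde O\big(d^{8/3}/(b^{1/3}\varepsilon^{4/3})\big)$, using a single message.*

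*(ii) If $b\ge Cd^2\ell^2$, then $N^\star=\widetilde O(\min\{d^{3/2}/\varepsilon^2,\ d^{9/4}/\varepsilon\})$, using a rounded version of the tester of [SST26].*

| Feed-forward | Sample complexity |
|---|---|
| $b\le d/10$ | $\widetilde\Theta(d^{3/2}/\varepsilon^2)$ |
| $Cd\ell^2\le b\le cd^2/\ell^2$ | $\widetilde\Theta\big(\min\{d^{3/2}/\varepsilon^2,\ d^{8/3}/(b^{1/3}\varepsilon^{4/3})\}\big)$ |
| $b\ge Cd^2\ell^2$ | $\widetilde\Theta\big(\min\{d^{3/2}/\varepsilon^2,\ d^{9/4}/\varepsilon\}\big)$ |

*Table 1: The three regimes, for $d$ and $\varepsilon$ as in Theorem 1.1.*

For example, take $\varepsilon=d^{-2}$ and ignore logarithms. The complexity is $d^{11/2}$ until $b$ reaches $d$, where it drops to $d^5$. It then decreases gradually to $d^{14/3}$, and drops to $d^{17/4}$ when $b$ passes $d^2$.

We record two consequences.

**Corollary 1.3 (Small Circuits).** *Let $d$ be a power of two, with $d$ and $\varepsilon$ as in Theorem 1.1. Fix a finite set of two-qubit gates. Suppose each copy is measured by applying at most $c\,d/\log d$ gates to it and to fresh ancillas, and then reading out the qubits, where $c$ depends only on the gate set. Then $\Omega(d^{3/2}/\varepsilon^2)$ samples are necessary, even if the circuits are chosen adaptively.*

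**Corollary 1.4 (Mutual Information Testing).** *Let $A$ have dimension $d$, large enough, and let $B$ be a qubit. Consider testing $I(A:B)=0$ against $I(A:B)\ge\varepsilon$ by single-copy measurements on $\rho_{AB}$ and $\rho_A\otimes\rho_B$. For $\exp(-d^{1/10})\le\varepsilon\le10^{-3}/2$, its sample complexity is given by Table 1, with adjusted constants $c,C$.*

### 1.2 Discussion

Theorem 1.1 limits improvements to [SST26] in two ways. Their sample complexity is optimal up to logarithms. Moreover, whenever it is polynomially better than trace distance testing, their feed-forward is also optimal up to logarithms. Below $d^2/\mathrm{polylog}$ bits, splitting the budget over many rounds gains at most logarithmic factors over one message.

Several ingredients come from earlier work.

- Hiding a light signal under unknown heavy mass is the method of [DK16], and [Sve26] uses a quantum version against joint measurements.
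- The observation that a random heavy subspace blinds fixed measurements underlies the non-adaptive bounds in [CHL+23, SST26].
- The martingale in Lemma 5.2 is closely related to the one used for mixedness testing in [CHLL22].
- Exposing a Gaussian matrix in an adaptively chosen basis is standard for matrix–vector query lower bounds [SER18].
- Our tester follows the learn-then-test design of [SST26], and its analysis uses learned $\chi^2$ weights as in [FO24, Sve26].

The main new step is Lemma 5.5. It controls a tester that has precise information on a small, gradually chosen subspace and weak information everywhere else.

The following questions remain open:

- What happens inside the two polylogarithmic windows for $b$, and for smaller $\varepsilon$?
- What is the tradeoff when the budget applies to each copy separately and exceeds $d$ bits?
- What is the tradeoff for mutual information when both systems are large?

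## 2 Overview of our Results

This section is informal and ignores logarithms. Write $k\approx b/d$ for the number of vectors that $b$ bits can describe.

### 2.1 Testing with One Message

Non-adaptive tomography with $d/\eta^2$ samples estimates $\sigma$ to accuracy $\eta$ in operator norm. The controller cannot afford to send the estimated eigenspaces, so it sends $k$ random vectors from each. Comparing the states on these vectors costs $d^3\eta/(\sqrt k\,\varepsilon^2)$ samples. Balancing the two costs gives $d^{7/3}k^{-1/3}\varepsilon^{-4/3}$.

### 2.2 Lower Bounds

Our hard state is proportional to $GG^*+\mu WW^*+\nu I$. Here $G$ and $W$ are independent Gaussian matrices with about $d/4$ columns, and $\nu=\Theta(\varepsilon)$. In the far case, the two states differ only on the common kernel of $G^*$ and $W^*$.

The heavy layer $GG^*$ can be learned, but describing a vector that avoids it costs about $d$ bits. Hence all measurement vectors that avoid it lie near one $k$-dimensional subspace.

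We choose $\mu\approx\sqrt{d^3/N}$, where $N$ is the number of samples, so that the medium layer is too weak to be learned under the heavy one. The tester may still learn $WW^*$ very accurately on its $k$-dimensional subspace, and use this knowledge while enlarging the subspace. We show that $W^*$ nevertheless stays well conditioned there. Consequently, no measurement vector avoids both layers, and a second-moment argument shows that the signal remains undetected.

## 3 Preliminaries

We write $X^*$ for the adjoint, $\|X\|$ for the operator norm, $\|X\|_2$ for the Hilbert–Schmidt norm, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For a random matrix, vector or scalar, $\|X\|_{(q)}=(\mathbb E\|X\|^q)^{1/q}$. The letters $c,C$ denote positive universal constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ell$.

**Definition 3.1 (Feed-forward).** A tester with $N$ samples first draws a random seed. At step $t\in[N]$, it uses the seed and the earlier outcomes to select one of the two states and a POVM, and measures a fresh copy. The list of its $N$ selections is its *schedule*. It has *feed-forward $b$* if at most $2^b$ schedules can occur for each seed.

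This covers any controller that sends $b$ bits in total at prearranged times. Letting it also choose the times multiplies $b$ by at most $O(\log N)$. We take POVMs to have finitely many outcomes. Continuous POVMs are random choices among finite ones [CDS07], and the choice can be included in the seed as in the next proof.

**Lemma 3.2.** *We may assume that each POVM has the form $\{w_xxx^*\}_x$, with at most $d^2$ unit vectors $x$ and weights $w_x>0$.*

*Proof.* Refine the POVM into rank-one elements. The nonnegative weights satisfying $\sum_xw_xxx^*=I$ form a polytope defined by $d^2$ real equations. Its vertices have at most $d^2$ nonzero entries, and the POVM is a random choice among them.

Add to the seed one independent such choice for each step and each POVM available at that step. The law of the original outcomes is unchanged. Neither the number of schedules nor the number of POVMs available at a step increases. ∎

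### 3.1 Subroutines

**Fact 3.3** ([GKKT20]; [CHL+23, Lemma 5.7]). *For $\eta\le1$, non-adaptive measurements on $O(d/\eta^2)$ copies of $\sigma$ give a matrix $\hat\sigma\succeq0$ with $\|\hat\sigma-\sigma\|\le\eta$, with probability at least $0.999$.*

**Fact 3.4** ([SST25, Lemma 5.6]). *Let $P,Q$ be distributions on $[n]$, and let $P^S,Q^S$ be their restrictions to $S\subseteq[n]$. If $\|Q^S\|_2\le h$, then $O(h/\zeta^2+1/\zeta+\sqrt n)$ samples distinguish $P^S=Q^S$ from $\|P^S-Q^S\|_2\ge\zeta$, with probability at least $0.999$.*

### 3.2 Matrix Inequalities

**Fact 3.5.** *Let $q\ge2$, and let $\mathbb E_j$ denote the conditional expectations of a filtration. Consider at most $e^q$ random matrices $X_j$, each with at most $e^q$ rows and columns.*

*(a) If the $X_j$ are martingale differences, then*
$$\Big\|\sum_jX_j\Big\|_{(q)}\le Cq\left(\Big\|\sum_j\mathbb E_{j-1}X_jX_j^*\Big\|_{(q/2)}^{1/2}+\Big\|\sum_j\mathbb E_{j-1}X_j^*X_j\Big\|_{(q/2)}^{1/2}+\max_j\|X_j\|_{(q)}\right).$$

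*(b) If the $X_j$ are positive semidefinite, not necessarily adapted, then*
$$\Big\|\sum_j\mathbb E_{j-1}X_j\Big\|_{(q)}\le Cq^2\Big\|\sum_jX_j\Big\|_{(q)}.$$

These are the noncommutative Burkholder inequality [JX03, Ran07] and the dual Doob inequality [Jun02, JX05]. They are usually stated for Schatten $q$-norms, which our size assumptions make equivalent to operator norms.

We call the two sums in (a) the *row variance* and the *column variance*. When $X_j$ is obtained by centering a random matrix, we may bound both by the uncentered second moments.

**Fact 3.6.** *The strictly upper triangular part of an $m\times m$ matrix $X$ has norm at most $\lceil\log_2m\rceil\,\|X\|$.*

Indeed, recursive halving writes it as a sum of $\lceil\log_2m\rceil$ matrices, each consisting of submatrices of $X$ on disjoint rows and columns.

## 4 Equivalence Testing with Limited Feed-Forward

In this section we prove Theorem 1.2. Fix $k\in[d]$ and set
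$$\eta=\Big(\frac{\sqrt k\,\varepsilon^2}{d^2}\Big)^{1/3},\qquad J=\lceil\log_2(2/\eta)\rceil,\qquad \zeta_j^2=\frac{k\,2^j\varepsilon^2}{256\,d^3(J+1)} .$$
Note that $\varepsilon/d\le\eta\le1$ and $J=O(\ell)$.

**Algorithm 1.**

1. Compute $\hat\sigma$ using Fact 3.3. For $0\le j\le J$, let $\Pi_j$ be its spectral projection onto $[0,2^j\eta]$.
2. For each $j$, draw $1000$ independent Haar-random frames of $\min\{k,\operatorname{rank}\Pi_j\}$ orthonormal vectors in the range of $\Pi_j$. Round each frame to a fixed net of orthonormal frames, moving each vector by at most $(\varepsilon/d)^3$. Send the rounded frames to the device.
3. For each rounded frame $(u_i)$, measure both states with $\{u_iu_i^*\}_i\cup\{I-\sum_iu_iu_i^*\}$. Apply Fact 3.4 to the outcomes $u_i$, with $h=3\sqrt k\,2^j\eta$ and $\zeta=\zeta_j$, amplified to error $10^{-6}/(J+1)$.
4. Reject if any of these tests rejects.

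### 4.1 Reduction to $\ell_2$-Distance

**Lemma 4.1.** *Let $\Delta=\rho-\sigma$. If $\|\hat\sigma-\sigma\|\le\eta$ and $F(\rho,\sigma)\le1-\varepsilon$, then for some $j$,*
$$\|\Pi_j\Delta\Pi_j\|_2^2\ge\frac{2^j\varepsilon^2}{16\,d\,(J+1)}.$$

*Proof.* For $A\succ0$ with eigenvalues $a_i$, define, in its eigenbasis,
$$\chi_A=\sum_{i,i'}\frac{2|\Delta_{ii'}|^2}{a_i+a_{i'}}=\max_{X=X^*}\big(2\operatorname{tr}\Delta X-\operatorname{tr}AX^2\big).$$
The second expression shows that $\chi_A$ decreases in the Loewner order. Also, $\chi_{sA}=\chi_A/s$ for $s>0$.

Some basis measurement attains the fidelity [FC95]. Let $p_i,q_i$ be its outcome probabilities for $\rho,\sigma$, and put $\tau=\varepsilon/d$. The quantity $(\sqrt{p_i}-\sqrt{q_i})^2$ is at most $\tau$ if $p_i+q_i\le\tau$, and at most $2(p_i-q_i)^2/(q_i+\tau)$ otherwise. Taking $X$ diagonal in this basis gives
$$\varepsilon\le\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\frac\varepsilon2+\chi_{\sigma+\tau I}.$$
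Since $\hat\sigma+\eta I\preceq(2\eta/\tau)(\sigma+\tau I)$, it follows that $\chi_{\hat\sigma+\eta I}\ge\varepsilon^2/(4d\eta)$.

Now $\Pi_J=I$. Assign each pair of eigenvectors of $\hat\sigma$ to the first $j$ for which both lie in the range of $\Pi_j$. The denominator of that pair in $\chi_{\hat\sigma+\eta I}$ is at least $2^{j-1}\eta$. Hence
$$\frac{\varepsilon^2}{4d\eta}\le\sum_{j=0}^J\frac{4}{2^j\eta}\|\Pi_j\Delta\Pi_j\|_2^2 ,$$
and one of the terms gives the claim. ∎

### 4.2 Testing and Its Cost

*Proof of Theorem 1.2(i).* Assume that step 1 succeeds. Every rounded vector at level $j$ satisfies $u^*\sigma u\le3\cdot2^j\eta$, so the value of $h$ is valid. All tests are then reliable with probability at least $0.999$. In particular, equal states are accepted.

In the far case, take $j$ from Lemma 4.1. Let $D=\Pi_j\Delta\Pi_j$, $n=\operatorname{rank}\Pi_j$ and $v=\|D\|_2^2+(\operatorname{tr}D)^2$. A Haar-random unit vector $u$ in the range of $\Pi_j$ satisfies
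$$\mathbb E(u^*Du)^2=\frac{v}{n(n+1)},\qquad \mathbb E(u^*Du)^4\le\frac{24v^2}{n^2(n+1)^2}.$$
For the second bound, expand the fourth moment over the $24$ permutations. Each product of traces is at most $v^2$ in absolute value.

For one unrounded frame, let $X=\sum_i(u_i^*\Delta u_i)^2$. Then
$$\mathbb EX\ge\frac{k\|D\|_2^2}{2d^2}\ge8\zeta_j^2,\qquad \mathbb EX^2\le24(\mathbb EX)^2.$$
By the Paley–Zygmund inequality, $\sqrt X\ge2\zeta_j$ with probability at least $1/96$. Rounding changes $\sqrt X$ by at most $4\sqrt k(\varepsilon/d)^3\le\zeta_j$. So with probability at least $0.999$, one of the $1000$ frames meets its rejection threshold. The total error is below $0.01$.

Each frame takes $O(kd\ell)$ bits, so the message has $O(kd\ell^2)$ bits. The number of samples can be fixed in advance and is
$$\widetilde O\Big(\frac d{\eta^2}+\frac{d^3\eta}{\sqrt k\,\varepsilon^2}+\frac{d^{3/2}}{\sqrt k\,\varepsilon}+\sqrt k\Big)=\widetilde O\Big(\frac{d^{7/3}}{k^{1/3}\varepsilon^{4/3}}\Big).$$
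Choose $k=\lfloor b/(Cd\ell^2)\rfloor$. ∎

*Proof of Theorem 1.2(ii).* The tester of [SST26, Theorem 1.2 and Section 5] has the stated sample complexity $N$. Its measurements depend on earlier outcomes only through $O(\ell)$ learned projections. Each POVM has the form $\{UM_zU^*\}$, where $U$ maps a coordinate subspace onto the range of one of these projections, and $\{M_z\}$ depends only on the seed, the step and the rank.

Send each rank, together with a net point within operator distance $10^{-3}/N$ of $U$. This takes $O(d^2\ell^2)$ bits in total. It changes each conditional outcome distribution by at most $10^{-3}/N$ in total variation, and hence the error probability by at most $10^{-3}$. A majority vote over three runs restores the error bound. ∎

## 5 Lower Bounds for Equivalence Testing

In this section we prove Theorem 1.1. We may assume $N\le d^{3/2}/\varepsilon^2$. Set
$$r=\lfloor d/4\rfloor,\qquad p=\lceil5\ell\rceil,\qquad \nu=500\varepsilon .$$
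Then $Nd^2\le e^p$. Since $\ell\le2d^{1/10}$, we can make $\ell^9/d$ as small as we wish by increasing $d_0$. We apply Lemma 3.2 and fix the tester's seed until Section 5.6.

### 5.1 The Hard Instances

Let $G,W$ be independent $d\times r$ matrices with independent complex Gaussian entries of variance $1/r$. Standard Gaussian estimates give $\|W\|_{(q)}\le C$ for $q\le d$. They also give $\|W\|\le4$ and $|\operatorname{tr}WW^*-d|\le d/2$, except with probability $e^{-cd}$. The same holds for $G$.

For a parameter $\mu\in(0,1]$, define
$$K=H+\mu WW^*+\nu I,\qquad \rho=K/\operatorname{tr}K .$$
We take $H=GG^*$ for parts (i) and (ii), and $H=d\,e_1e_1^*$ for part (iii). Call $K$ *regular* if $d/2\le\operatorname{tr}K\le4d$. This fails with exponentially small probability.

Choose a subspace of $\ker(H+\mu WW^*)$ of dimension $n=2r$, with projection $P$. Let $Z$ be supported on it, with $r$ eigenvalues $+1$ and $r$ eigenvalues $-1$. For a Haar-random unitary $U$ on this subspace, put
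$$Z_U=UZU^*,\qquad \sigma_U=\frac{K+\nu Z_U/2}{\operatorname{tr}K}.$$
The states $\rho$ and $\sigma_U$ commute. Since $(\sqrt{1\pm1/2}-1)^2\ge1/20$, every regular $K$ satisfies
$$1-F(\rho,\sigma_U)\ge\frac{n\nu}{40\operatorname{tr}K}\ge\varepsilon. \tag{1}$$

**Definition 5.1.** Let $c_0=10^{-5}$. A POVM $\{w_xxx^*\}$ is *$k$-coarse* for $K$ if its vectors can be split into two classes:

- *far* vectors, which satisfy $x^*Kx\ge c_0$;
- *near* vectors, which satisfy $x^*Kx\ge c_0\mu$ and have total weight at most $2k$.

We first show that coarse measurements do not detect the perturbation.

**Lemma 5.2.** *Fix a regular $K$ and suppose $N\mu\ge d$. Let $\mathcal E$ be the event that the tester accepts and all its POVMs are $k$-coarse. Then*
$$\Big|\Pr_{\rho,\rho}[\mathcal E]-\mathbb E_U\Pr_{\rho,\sigma_U}[\mathcal E]\Big|\le C\varepsilon^2N\Big(\frac1{d^{3/2}}+\frac{\ell\sqrt k}{\mu d^2}\Big). \tag{2}$$

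*Proof.* Interrupt the tester just before its first POVM that is not $k$-coarse. This rule depends on $K$ and the outcomes, but not on $U$.

For traceless Hermitian $X$, let $f(X)$ be the probability of $\mathcal E$ when the second state is $(K+X)/\operatorname{tr}K$. This is a polynomial in $X$. For $0\le\theta\le1/2$, put
$$K_\theta=K+\theta\nu Z_U\succeq K/2,\qquad \phi(\theta)=\mathbb E_Uf(\theta\nu Z_U).$$
It suffices to bound $|\phi'(\theta)|$.

Let $\{E_\alpha\}$ be an orthonormal basis of the Hermitian operators on the range of $P$. Let $\partial_\alpha$ be the derivative along $U\mapsto e^{isE_\alpha}U$. Then $\partial_\alpha Z_U=i[E_\alpha,Z_U]$ and $\sum_\alpha\partial_\alpha^2Z_U=-2nZ_U$. Integration by parts for Haar measure gives
$$\phi'(\theta)=\nu\,\mathbb E_U\,Df[Z_U]=\frac{\theta\nu^2}{2n}\sum_\alpha\mathbb E_U\,D^2f[\partial_\alpha Z_U,\partial_\alpha Z_U],$$
where the derivatives of $f$ are taken at $\theta\nu Z_U$.

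Run the tester with second state $K_\theta/\operatorname{tr}K$, and let $x_t$ be its $t$-th outcome. When the second state is measured, set
$$s_t=\frac{x_tx_t^*}{x_t^*K_\theta x_t}-\frac I{\operatorname{tr}K}.$$
Set $s_t=0$ on copies of the first state and after interruption. Given $U$, the $s_t$ are martingale differences.

The probability of a transcript is a product of affine functions of $X$. Hence, for traceless $Y$,
$$D^2f[Y,Y]=\mathbb E\Big[1_{\mathcal E}\sum_{t\ne u}\operatorname{tr}(s_tY)\operatorname{tr}(s_uY)\Big].$$
Let $S_u=\sum_{t<u}s_t$ and $Y_u=[Z_U,[Z_U,PS_uP]]$. Summing over $\alpha$ yields
$$\phi'(\theta)=\frac{\theta\nu^2}{n}\,\mathbb E[1_{\mathcal E}Q],\qquad Q=\sum_u\operatorname{tr}(s_uY_u). \tag{3}$$

The matrix $Y_u$ is traceless, with $\|Y_u\|\le4\|S_u\|$ and $\|Y_u\|_2\le4\|S_u\|_2$. The terms of $Q$ are martingale differences. Separating far and near vectors, we bound the conditional second moment of the $u$-th term by
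$$\frac1{\operatorname{tr}K}\sum_xw_x\frac{(x^*Y_ux)^2}{x^*K_\theta x}\le\frac Cd\Big(\|S_u\|_2^2+\frac k\mu\|S_u\|^2\Big).$$
For the far vectors we used $\sum_xw_x(x^*Yx)^2\le\sum_xw_x\,x^*Y^2x=\|Y\|_2^2$.

Coarseness also gives $\mathbb E\|S_u\|_2^2\le CN(1+k/(\mu d))$. Moreover, $\|s_t\|\le C/\mu$, and the conditional variance of $s_t$ is at most $CI/(\mu d)$. By Fact 3.5(a) and $N\mu\ge d$, we get $\mathbb E\|S_u\|^2\le C\ell^2N/(\mu d)$. Therefore
$$\mathbb EQ^2\le CN^2\Big(\frac1d+\frac{\ell^2k}{\mu^2d^2}\Big).$$
Applying Cauchy–Schwarz in (3) proves (2). ∎

It remains to show that the tester's POVMs are coarse with high probability. By the form of $\mathcal E$, we need this only when both states equal $\rho$. We assume this in Sections 5.2–5.5.

### 5.2 Avoiding the Heavy Layer

**Lemma 5.3.** *Let $k=\lceil2(b+5)/r\rceil-1$. With probability at least $0.98$ over $G$, we have $\operatorname{tr}GG^*\ge d/2$, and every schedule admits subspaces $\mathcal A_1\subseteq\dots\subseteq\mathcal A_N$ of dimension at most $k$ with the following properties. The subspace $\mathcal A_t$ depends only on $G$ and the first $t$ POVMs, and every vector $x$ of the $t$-th POVM satisfies*
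$$\|G^*x\|\ge e^{-1}\operatorname{dist}(x,\mathcal A_t). \tag{4}$$
*If instead at most $2^{d/10}$ POVMs are available at each step, the same holds with $k=0$.*

*Proof.* Scan the vectors of the schedule in order, starting from the zero subspace. Whenever a vector violates (4) for the current subspace, add it to that subspace. This ensures (4), so only the dimension needs a bound.

Fix vectors $y_1,\dots,y_{k+1}$, and let $h_i$ be the distance from $y_i$ to the span of its predecessors. Given $G^*y_1,\dots,G^*y_{i-1}$, the vector $G^*y_i$ is a fixed vector plus $h_i$ times a fresh Gaussian vector in $\mathbb C^r$. That Gaussian has density at most $(r/\pi)^r$. Hence the conditional probability that $\|G^*y_i\|<h_i/e$ is at most
$$\Big(\frac r\pi\Big)^r\frac{\pi^re^{-2r}}{r!}\le e^{-r}.$$
There are at most $2^b$ schedules, each with at most $Nd^2\le e^{r/2}$ vectors. The probability that some scan adds $k+1$ vectors is therefore at most $2^be^{-r(k+1)/2}\le e^{-5}$.

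Under the alternative assumption, the probability of adding any vector is at most $N2^{d/10}d^2e^{-r}\le e^{-5}$. ∎

### 5.3 Adaptively Chosen Rows of the Medium Layer

Fix $H$. From now on, for every step $t$, let
$$s_t=\frac{x_tx_t^*}{x_t^*Kx_t}-\frac I{\operatorname{tr}K}.$$
Given $W$, these are martingale differences. The next lemma applies Stein's integration by parts [Ste81] to the posterior distribution of $W$.

**Lemma 5.4.** *Let $T\in[N+1]$ be a random time such that the event $\{T=t\}$ is determined by the first $t-1$ outcomes. Let a unit vector $v$ and a subspace $V\perp v$ be determined by the outcomes before $T$. Let $\mathcal F$ be generated by $T$, these outcomes, and the restriction of $W^*$ to $V$. Put*
$$\xi=W^*v,\qquad \beta=\frac\mu rW^*\Big(\sum_{t<T}s_t\Big)v .$$
*Then:*

*(a) $\big\|\,\|\xi\|^{-2}\big\|_{(p)}\le4+4\|\beta\|_{(2p)}^2$.*

*(b) $\mathbb E[\xi\xi^*\mid\mathcal F]\preceq\frac2rI+\mathbb E[\beta\beta^*\mid\mathcal F]$.*

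*(c) For every $\mathcal F$-measurable $m\times r$ matrix $L$ with $\|L\|\le\|W\|$,*
$$\|L\xi\|_{(2p)}\le\|L\beta\|_{(2p)}+\sqrt{(m+p)/r}\,\|L\|_{(2p)}.$$

*Proof.* Given $T$ and the earlier outcomes, $W$ has density proportional to
$$e^{-r\|W\|_2^2}\prod_{t<T}\frac{x_t^*Kx_t}{\operatorname{tr}K}.$$
The shift $W\mapsto W+vh^*$ adds $h$ to $\xi$ and leaves the restriction of $W^*$ to $V$ unchanged. To first order, it changes the logarithm of the density by $-2r\operatorname{Re}\langle h,\xi-\beta\rangle$. So for an $\mathcal F$-measurable vector field $g$ on $\mathbb C^r\cong\mathbb R^{2r}$,
$$\mathbb E\big[\operatorname{Re}\langle\xi-\beta,g(\xi)\rangle\mid\mathcal F\big]=\frac1{2r}\mathbb E[\operatorname{div}g(\xi)\mid\mathcal F]. \tag{5}$$
The fields used below are integrable and produce no boundary terms. Indeed, there are finitely many transcripts, each likelihood and each $s_t$ is bounded, the Gaussian factor controls infinity, and $p\le r/2$ controls the origin.

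(a) Take $g(\xi)=\xi\|\xi\|^{-2p}$, whose divergence is $2(r-p)\|\xi\|^{-2p}$. Then
$$\tfrac12\mathbb E\|\xi\|^{-2p}\le\mathbb E\|\xi\|^{2-2p}+\mathbb E\big[\|\beta\|\,\|\xi\|^{1-2p}\big].$$
For $a=\big\|\,\|\xi\|^{-2}\big\|_{(p)}$, Hölder's inequality gives $a/2\le1+\sqrt a\,\|\beta\|_{(2p)}\le1+a/4+\|\beta\|_{(2p)}^2$.

(b) For a fixed unit vector $u$, take $g(\xi)=uu^*\xi$, whose divergence is $2$. Conditionally on $\mathcal F$,
$$\mathbb E|u^*\xi|^2\le\frac1r+\frac12\mathbb E|u^*\xi|^2+\frac12\mathbb E|u^*\beta|^2 .$$

(c) Take $g(\xi)=L^*L\xi\,\|L\xi\|^{2p-2}$. Its divergence is at most $2(m+p)\|L\|^2\|L\xi\|^{2p-2}$. For $a=\|L\xi\|_{(2p)}$, equation (5) and Hölder's inequality give
$$a^2\le a\|L\beta\|_{(2p)}+\frac{m+p}r\|L\|_{(2p)}^2 ,$$
which implies the claim. ∎

### 5.4 Hiding the Medium Layer

**Lemma 5.5.** *There is a constant $c_2>0$ with the following property. Fix $G$ satisfying the conclusion of Lemma 5.3, and suppose*
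$$k\le c_2d/\ell^2,\qquad \mu\le\min\big\{1,\ c_2\ell^{-6}\sqrt{d^3/N}\big\}.$$
*Then all POVMs used by the tester are $k$-coarse, with probability at least $0.99$ over $W$ and the outcomes.*

*Proof.* Let $m=\lfloor c_1d/\ell^2\rfloor$, where $c_1$ is a small constant and $c_2$ is much smaller than $c_1$. We will construct an $m$-dimensional subspace containing $\mathcal A_N$ on which $W^*$ is well conditioned.

**Step 1: Adding the heavily measured directions.** For a vector $x$ of the $t$-th POVM, let $\bar x$ be its component orthogonal to $\mathcal A_t$. Define
$$R_t=\sum_{x:\,\bar x\ne0}w_x\frac{\bar x\bar x^*}{\|G^*x\|^2},\qquad \lambda=\frac{2e^2dN}{m}.$$
By (4), $\operatorname{tr}R_t\le e^2d$.

We build an orthonormal list $v_1,v_2,\dots$. After the $t$-th POVM is selected, and before its outcome is observed, do the following:

1. Extend the list minimally so that its span contains $\mathcal A_t$.
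2. While some unit vector $v$ orthogonal to the list satisfies $v^*(R_1+\dots+R_t)v>\lambda$, append such a vector.

All choices follow a fixed rule. The first operation adds at most $k\le m/2$ vectors overall. The second adds at most $e^2dN/\lambda=m/2$, by the trace bound. At time $N+1$, pad the list to length exactly $m$.

Let $T_j$ be the time at which $v_j$ is added. Let $\Pi_t$ project onto the orthogonal complement of the list after the additions at time $t$. By construction,
$$\|\Pi_t(R_1+\dots+R_t)\Pi_t\|\le\lambda. \tag{6}$$
We claim that
$$\Big\|\sum_t\Pi_tR_t\Pi_t\Big\|\le C\ell^2\lambda. \tag{7}$$

To see this, complete the list to a basis. Each $\Pi_t$ projects onto a suffix of this basis. It is therefore a sum of $O(\ell)$ projections $P_I$ onto dyadic intervals $I$ of indices. Let $\mathcal T_I$ be the set of times whose decomposition uses $I$. Applying (6) at the last time in $\mathcal T_I$ shows that
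$$\sum_{t\in\mathcal T_I}\|R_t^{1/2}P_Iy\|^2\le\lambda\|P_Iy\|^2$$
for every $y$. Each index lies in $O(\ell)$ dyadic intervals, so Cauchy–Schwarz gives
$$\sum_t\|R_t^{1/2}\Pi_ty\|^2\le C\ell\sum_I\lambda\|P_Iy\|^2\le C\ell^2\lambda\|y\|^2 .$$
This proves (7).

**Step 2: Bounding the information on the other directions.** Consider
$$\Sigma=\sum_t\Pi_ts_tW .$$
Given $W$, this is a martingale. Its $t$-th increment is the centering of $\Pi_tx_tx_t^*W/(x_t^*Kx_t)$. We have $\Pi_tx=\Pi_t\bar x$ and
$$x^*Kx\ge\|G^*x\|^2\ge e^{-2}\|\Pi_tx\|^2,\qquad x^*Kx\ge\mu\|W^*x\|^2 .$$
Thus each increment has norm at most $2e/\sqrt\mu$. Its row variance is at most
$$\frac1{\operatorname{tr}K}\sum_xw_x\frac{\|W^*x\|^2}{x^*Kx}\,\Pi_txx^*\Pi_t\preceq\frac{2\|W\|^2}d\,\Pi_tR_t\Pi_t ,$$
and its column variance is at most
$$\frac1{\operatorname{tr}K}\sum_xw_x\frac{\|\Pi_tx\|^2}{x^*Kx}\,W^*xx^*W\preceq\frac{2e^2}d\,W^*W .$$
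Fact 3.5(a) and (7) now yield
$$\delta:=\frac\mu r\|\Sigma\|_{(4p)}\le\frac{C\ell\mu}{d}\Big(\ell\sqrt{\lambda/d}+\mu^{-1/2}\Big)\le C\Big(\frac{c_2}{\sqrt{c_1}\,\ell^3}+\frac\ell d\Big). \tag{8}$$

**Step 3: The Gram matrix.** Put $\xi_j=W^*v_j$. Let $\mathcal F_{j-1}$ be generated by $T_j$, the outcomes before $T_j$, and $\xi_1,\dots,\xi_{j-1}$, where $T_{m+1}=N+1$. This is a filtration, and we write $\mathbb E_{j-1}$ for its conditional expectations.

Apply Lemma 5.4 with $T=T_j$, $v=v_j$ and $V=\operatorname{span}(v_1,\dots,v_{j-1})$. We have $\Pi_tv_j=v_j$ for $t<T_j$, and $\Pi_tv_j=0$ for $t\ge T_j$. The vector $\beta$ of that lemma is therefore
$$\beta_j=\frac\mu r\,\Sigma^*v_j . \tag{9}$$
Although the $v_j$ are chosen at different times, all the $\beta_j$ come from the single matrix $\Sigma$.

Let $L_j$ be the $m\times r$ matrix whose $i$-th row is $\xi_i^*$ for $i<j$ and zero otherwise. It is $\mathcal F_{j-1}$-measurable, and $\|L_j\|\le\|W\|$. Let $\Gamma$ be the matrix with columns $\gamma_j=L_j\xi_j$. The Gram matrix of $\xi_1,\dots,\xi_m$ equals
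$$\operatorname{diag}(\|\xi_1\|^2,\dots,\|\xi_m\|^2)+\Gamma+\Gamma^* . \tag{10}$$
By Lemma 5.4(c), equation (9) and Hölder's inequality,
$$\|\gamma_j\|_{(2p)}\le C\big(\delta+\sqrt{(m+p)/d}\big). \tag{11}$$

Next, let $\Omega=\sum_j\mathbb E_{j-1}\gamma_j\gamma_j^*$. Lemma 5.4(b) gives
$$\Omega\preceq\frac2r\sum_jL_jL_j^*+\sum_j\mathbb E_{j-1}\big[(L_j\beta_j)(L_j\beta_j)^*\big].$$
The matrix $B$ with columns $L_j\beta_j$ is the strictly upper triangular part of $\big(\frac\mu r\,v_i^*W\Sigma^*v_j\big)_{i,j}$. By Fact 3.6, $\|B\|_{(2p)}\le C\ell\delta$. Since $\sum_j(L_j\beta_j)(L_j\beta_j)^*=BB^*$, Fact 3.5(b) yields
$$\|\Omega\|_{(p)}^{1/2}\le C\big(\sqrt{m/d}+\ell^2\delta\big). \tag{12}$$

Now write
$$\Gamma=\sum_j(\mathbb E_{j-1}\gamma_j)e_j^*+\sum_j(\gamma_j-\mathbb E_{j-1}\gamma_j)e_j^* .$$
The first sum has squared norm at most $\|\Omega\|$, by Jensen's inequality. The second is a martingale with row variance at most $\Omega$. Its column variance is diagonal, with entries at most $\mathbb E_{j-1}\|\gamma_j\|^2$, so its $(p)$-norm is at most $m^{1/p}\max_j\|\gamma_j\|_{(2p)}^2$. Combining Fact 3.5(a) with (8), (11) and (12), we obtain
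$$\|\Gamma\|_{(2p)}\le C\ell\Big(\sqrt{\frac{m+p}d}+\ell^2\delta\Big)\le C\Big(\sqrt{c_1}+\frac{c_2}{\sqrt{c_1}}+\frac{\ell^{3/2}}{\sqrt d}+\frac{\ell^4}d\Big).$$
Choose $c_1$, then $c_2$, and then $d_0$, so that this is at most $0.01/e$ and $\delta\le1/2$.

By Markov's inequality, $\|\Gamma\|\le0.01$ except with probability $e^{-2p}$. By Lemma 5.4(a), all $\|\xi_j\|^2$ are at least $1/(5e)$, except with probability $me^{-p}$. On these events, the matrix (10) is at least $0.05\,I$. Thus
$$\|W^*y\|\ge0.2\|y\|\qquad\text{for all }y\in\mathcal A_N. \tag{13}$$

**Step 4: Coarseness.** With probability at least $0.99$, both (13) and $\|W\|\le4$ hold. Declare a vector $x$ of the $t$-th POVM far if $\operatorname{dist}(x,\mathcal A_t)\ge0.01$. By (4), it satisfies $x^*Kx\ge c_0$.

Every other vector satisfies $\|W^*x\|\ge0.2\cdot0.99-0.04\ge0.1$, so $x^*Kx\ge\mu/100$. Its squared projection onto $\mathcal A_t$ exceeds $1/2$. Since $\sum_xw_xxx^*=I$, these vectors have total weight at most $2\dim\mathcal A_t\le2k$. ∎

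### 5.5 Unlimited Feed-Forward

Without a bound on $b$, the tester can avoid the heavy layer entirely. A smaller value of $\mu$ still hides the medium layer.

**Lemma 5.6.** *There is a constant $c_3>0$ with the following property. If $H=d\,e_1e_1^*$ and $\mu\le\min\{1,\ c_3d^3/(N\ell^2)\}$, then all POVMs used by any tester are $d$-coarse with probability at least $0.99$.*

*Proof.* Let $M$ be the maximum of $\mu/(x^*Kx)$ over all vectors of all POVMs in the realized schedule. Then $M\le1/\nu$. The Gaussian tail bound and $\ell^2\ll d$ give
$$\big\|M\|W\|^2\big\|_{(p)}\le16\|M\|_{(p)}+C\nu^{-1}e^{-cd/p}\le16\|M\|_{(p)}+1 .$$

Consider the martingale $\sum_{u<t}s_uW$. Its increments have norm at most $2\sqrt M/\mu$. The variance formulas of Step 2, without the projections, bound its row variance by $N/(\mu d)$ and its column variance by $NM\|W\|^2/(\mu d)$. By Fact 3.5(a), for small $c_3$ and large $d_0$,
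$$\frac{\mu^2}{r^2}\Big\|\sum_{u<t}s_uW\Big\|_{(2p)}^2\le C\ell^2\Big(\frac{\mu N}{d^3}+\frac1{d^2}\Big)\big(1+\|M\|_{(p)}\big)\le\frac{1+\|M\|_{(p)}}{8e}.$$

List the vectors of each POVM in $d^2$ slots, with repetitions if needed. Apply Lemma 5.4(a) to each slot at each time $t$, with $T=t$ and $V=0$. Since $M\le\max_x\|W^*x\|^{-2}$ and $Nd^2\le e^p$, we get
$$\|M\|_{(p)}\le4e+\tfrac12\big(1+\|M\|_{(p)}\big).$$
Hence $\|M\|_{(p)}\le23$, and $M\le23e$ except with probability $e^{-p}$. On that event we may declare every vector near. ∎

### 5.6 Completing the Proof

*Proof of Theorem 1.1.* Suppose a tester uses fewer samples than claimed. Pad it with fixed measurements so that $N$ is the integer part of the claimed bound. Choose the parameters as follows.

| Part | $H$ | $k$ | $\mu$ | Coarseness |
|---|---|---|---|---|
| (i) | $GG^*$ | $0$ | $1$ | Lemma 5.3 |
| (ii) | $GG^*$ | $\lceil2(b+5)/r\rceil-1$ | $\min\{1,\ c_2\ell^{-6}\sqrt{d^3/N}\}$ | Lemmas 5.3 and 5.5 |
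| (iii) | $d\,e_1e_1^*$ | $d$ | $\min\{1,\ c_3d^3/(N\ell^2)\}$ | Lemma 5.6 |

In part (i), Lemma 5.3 gives $k=0$, so every vector is far by (4). In part (ii), $k\le C(b+d)/d$, and $k\le c_2d/\ell^2$ if the constant $c$ of the theorem is small. In all three parts, $N\mu\ge d$ for large $d_0$.

Up to a constant factor, the right-hand side of (2) is at most
$$\text{(i)}\ \ \frac{\varepsilon^2N}{d^{3/2}},\qquad \text{(ii)}\ \ \frac{\varepsilon^2N}{d^{3/2}}+\frac{\varepsilon^2N^{3/2}\ell^7\sqrt{b+d}}{d^4},\qquad \text{(iii)}\ \ \frac{\varepsilon^2N\ell}{d^{3/2}}+\frac{\varepsilon^2N^2\ell^3}{d^{9/2}} .$$
For small enough $c$, the bound (2) is thus at most $0.1$ in each part.

Let $\mathcal E$ be the event of Lemma 5.2, taken to be empty when $K$ is not regular. Average over the seed, $G$ and $W$. For the pair $(\rho,\rho)$, correctness and the coarseness lemmas give $\Pr[\mathcal E]\ge0.95$. For the pair $(\rho,\sigma_U)$, correctness and (1) give $\Pr[\mathcal E]\le0.01$. This contradicts (2). ∎

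## 6 Small Circuits and Mutual Information Testing

*Proof of Corollary 1.3.* A circuit with $g$ gates touches at most $2g$ ancillas. Such circuits therefore implement at most $2^{O(g\log(g+\log d))}$ POVMs. For $g\le cd/\log d$, this is at most $2^{d/10}$, and Theorem 1.1(i) applies. ∎

*Proof of Corollary 1.4.* For the upper bounds, $I(A:B)\ge\varepsilon$ implies $1-F(\rho_{AB},\rho_A\otimes\rho_B)\ge c\varepsilon/\ell$ by [FO24, Theorem 4.1]. Apply the equivalence testers in dimension $2d$.

For the lower bounds, given $\rho$ and $\sigma$, let
$$\rho_{AB}=\tfrac12\,\rho\otimes|0\rangle\langle0|+\tfrac12\,\sigma\otimes|1\rangle\langle1| .$$
To simulate a POVM $\{M_z\}$ on this state, take a fresh bit $a$ from the seed. Measure $\{\langle a|M_z|a\rangle\}$ on $\rho$ if $a=0$, and on $\sigma$ if $a=1$. To simulate it on $\rho_A\otimes\rho_B$, use a second independent bit to select the state. Neither simulation increases the feed-forward.

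If $\rho=\sigma$, the mutual information vanishes. In general, put $\omega=(\rho+\sigma)/2$. The inequality $D\ge2(1-F)$ for the relative entropy and the triangle inequality for the Bures distance give
$$I(A:B)=\tfrac12D(\rho\|\omega)+\tfrac12D(\sigma\|\omega)\ge\big(1-F(\rho,\omega)\big)+\big(1-F(\sigma,\omega)\big)\ge\tfrac12\big(1-F(\rho,\sigma)\big).$$
A mutual information tester with gap $\varepsilon$ therefore solves equivalence testing with gap $2\varepsilon$, and Theorem 1.1 applies. ∎
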